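\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sto}{\mathrm{sto}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\nsw}{\mathrm{NSW}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\ttil}{\widetilde{\Theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}

\title{Optimal Regret for Every Concave Social Welfare Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online social welfare maximization with $N$ agents, $K$ arms and $T$ rounds. \citet{zhang2024} analyzed Nash social welfare (NSW) in this model and asked for a general analysis, and a single algorithm, covering other welfare functions. Our main result determines the minimax regret of \emph{every} continuous concave welfare function under adversarial utilities and full-information feedback, up to polylogarithmic factors that do not depend on the function. The answer is an explicit modulus, computed from the values of the function at three collinear points. One polynomial-time algorithm attains it for all functions, using only function evaluations. For NSW the minimax regret is $\ttil(\sqrt T+\min\{K,T\}^{1-2/N}T^{1/N})$, polynomially below the previous bounds. In particular, once $T\ge K^2$, fairness costs only logarithmic factors over the expert problem. We also treat bandit feedback. With stochastic utilities, a first-order version of the modulus gives the minimax regret of every monotone, concave and H\"older continuous welfare function. With adversarial utilities, sublinear regret is possible if and only if the function is affine.
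\end{abstract}

\section{Introduction}

In online social welfare maximization, a learner repeatedly chooses a lottery over $K$ arms on behalf of $N$ agents. A social welfare function (SWF) $f$ scores the agents' expected utilities, and the learner competes with the best fixed lottery over $T$ rounds. The function expresses what the learner means by fairness. It may be the average utility, the smallest utility, the geometric mean (Nash social welfare, or NSW), or a compromise among these. A basic question is how this choice affects the cost of learning.

So far the question has mostly been studied one function at a time. \citet{hossain2021} and \citet{jones2023} consider the product of the utilities. \citet{zhang2024} consider NSW. With bandit feedback, they show that the optimal dependence on $T$ is $T^{1-1/N}$ for stochastic utilities and linear for adversarial ones. With full information and adversarial utilities, they obtain regret $\order(\sqrt{KT\log T})$ for all monotone concave SWFs and $\otil(K^{1/2-1/N}\sqrt{NT})$ for NSW, without matching lower bounds. They close by asking for a general analysis across SWFs and for one algorithm that serves a whole class of them.

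The difficulty is that an SWF can be very steep where some agent is poor, curved in some directions, and flat in others. NSW has all three features, and it is neither Lipschitz nor exp-concave. The regret depends on how slope and curvature balance at each point and in each direction. We identify this balance, with the correct joint dependence on $K$, $N$ and $T$.\footnote{$\otil$ and $\ttil$ hide factors polylogarithmic in $K$, $N$ and $T$.} Our results use two quantities, $\omega_f$ and $\Gamma_f$, defined in Eq.~\eqref{eq:moduli}.

\begin{itemize}
\item (Section~\ref{sec:sto}) In stochastic bandits, every monotone, concave and H\"older continuous $f$ has minimax regret $\ttil(T\omega_f(T/K))$. The confidence bounds that achieve it do not depend on $f$.

\item (Section~\ref{sec:advbandit}) In adversarial bandits, every continuous concave $f$ that is not affine has linear regret.

\item (Section~\ref{sec:full}, main result) With adversarial utilities and full information, every continuous concave $f$ has minimax regret $\ttil(\Gamma_f(K,T))$, with hidden factors independent of $f$. A single polynomial-time algorithm attains this rate, up to an additive polylogarithmic term, with no tuning to $f$. For NSW with $N\ge2$ the rate has three regimes:
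\[
T^{1-\frac1N}\ \text{ if } T\le K,\qquad
K^{1-\frac2N}T^{\frac1N}\ \text{ if } K\le T\le K^2,\qquad
\sqrt T\ \text{ if } T\ge K^2 .
\]
In the last regime this improves on \citet{zhang2024} by a factor of $K^{1/2-1/N}$, up to logarithms.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Welfare function & Stochastic, bandit ($T\ge K$) & Adversarial, full information\\
\midrule
General $f$ & $T\omega_f(T/K)$ & $\Gamma_f(K,T)$\\
NSW & $K^{1/N}T^{1-1/N}$ & $\sqrt T+m^{1-2/N}T^{1/N}$\\
Power mean, $0<\kappa<\frac12$ & $K^{\kappa}T^{1-\kappa}$ & $\sqrt T+m^{1-2\kappa}T^{\kappa}$\\
Power mean, $\frac12\le\kappa<1$ & $\sqrt{KT}$ & $\sqrt T$\\
Utilitarian, egalitarian, Gini & $\sqrt{KT}$ & $\sqrt T$\\
$\min\{1,\min_n x_n/c\}$, $\frac1T\le c\le1$ & $\min\{T,\sqrt{KT/c}\}$ & $\sqrt{T\min\{m,1/c\}}$\\
\bottomrule
\end{tabular}
\caption{Minimax regret up to polylogarithmic factors, for $N\ge2$ and $m=\min\{K,T\}$. For the power mean $(\frac1N\sum_nx_n^\kappa)^{1/\kappa}$, the constants depend on $N$ and $\kappa$.}
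\label{tab:rates}
\end{table}

\subsection{Related Work}

The closest work is \citet{zhang2024}, whose model we adopt. Two of our arguments build on theirs. They showed that variance-sensitive confidence bounds handle the steepness of NSW in stochastic bandits, and they proved impossibility in adversarial bandits by comparing two couplings of the same marginals. Our full-information algorithm and lower bound use different methods.

Welfare objectives also appear in other learning models. \citet{agrawal2014} and \citet{busa2017} apply a Lipschitz objective to rewards averaged over time. \citet{pardeshi2026} allocate resources under Lipschitz SWFs, and \citet{yang2026} allocate arriving items under generalized means. \citet{barman2023} and \citet{sarkar2026} study fairness across rounds. These results do not determine the regret in the present model.

The effect of curvature on regret is a central theme of online learning \citep{hazan2007,abernethy2009}, and MetaGrad adapts to curvature when gradients are bounded \citep{vanerven2016}. Closest to our characterization is \citet{rakhlin2015}, who bound the minimax regret of online regression by Rademacher sums with a curvature offset. Their predictions are scalar and are made after seeing side information, and their upper bounds use a global Lipschitz constant and a uniform curvature bound. Our lower bound also ends with an offset Rademacher sum. Describing a minimax rate by a modulus of continuity is an idea of \citet{donoho1991}.

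Our full-information algorithm is a form of continuous exponential weights \citep{cover1991,hazan2007,hoeven2018}. We use the volume argument of \citet{blum1999} and an implementation by sampling, as in \citet{kalai2002}. Regularized Gibbs distributions appear in \citet{narayanan2010} and \citet{gopi2022}, and \citet{hsieh2018} study concentration of exponential weights through the Brascamp--Lieb inequality. We show that an entropic prior of strength $K$ confines every agent's utility to essentially the same scale that an adversary can exploit.

\section{Preliminaries}

\paragraph{General Notation.} We write $[n]=\{1,\dots,n\}$, $\Delta_K$ for the set of distributions on $[K]$, and $\Ent(p)=-\sum_ip_i\log p_i$. The relative entropy of two Bernoulli distributions is $\kl(\cdot,\cdot)$. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Throughout, $K\ge2$.

\paragraph{Social Welfare Functions.} An SWF is a continuous, concave, non-constant function $f:[0,1]^N\to[0,1]$. It is \emph{monotone} if it is nondecreasing in each coordinate. It is \emph{$(A,\alpha)$-H\"older}, for $A\ge1$ and $\alpha\in(0,1]$, if $|f(x)-f(y)|\le A\|x-y\|_\infty^\alpha$ for all $x,y$. Only Theorem~\ref{thm:stoupper} needs these two extra properties. Our main example, $\nsw(x)=\prod_nx_n^{1/N}$, is monotone and $(N,1/N)$-H\"older.

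\paragraph{Problem Setup.} In round $t$, the learner chooses $p_t\in\Delta_K$ and draws an arm $i_t\sim p_t$. The utilities form a matrix $u_t\in[0,1]^{K\times N}$. The learner then sees row $i_t$ (bandit feedback) or the whole matrix (full information). In a stochastic environment, the matrices are i.i.d.\ with mean $u$, and entries of one matrix may be dependent. In an adversarial environment, they form an arbitrary sequence fixed in advance. The two regrets are
\[
\Reg_\sto=T\max_{p\in\Delta_K}f(u^\top p)-\E\sum_{t=1}^Tf(u^\top p_t),\qquad
\Reg_\adv=\max_{p\in\Delta_K}\sum_{t=1}^Tf(u_t^\top p)-\E\sum_{t=1}^Tf(u_t^\top p_t).
\]
The \emph{minimax regret} of $f$ is the infimum, over algorithms that know $f,K,N,T$, of the supremum of the regret over environments.

\paragraph{Two Moduli.} For $s\in[0,1]$ and real $m\ge1$, let
\[
d(s)=\min\{s,1-s\},\qquad r_m(s)=\min\big\{d(s),\sqrt{d(s)/m}\big\}.
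\]
Thus $r_m(s)$ is roughly the error in estimating a Bernoulli mean $s$ from $m$ samples, capped at the distance to the boundary. A pair $(z,v)\in[0,1]^N\times\mathbb R^N$ is \emph{$m$-admissible} if $|v_n|\le r_m(z_n)$ for all $n$. Its \emph{gain} and \emph{curvature} are
\[
G=f(z+v)-f(z),\qquad C=2f(z)-f(z+v)-f(z-v)\ge0 .
\]
Taking suprema over $m$-admissible pairs with $G>0$, define
\begin{equation}\label{eq:moduli}
\omega_f(m)=\sup G,\qquad
\Gamma_f(K,T)=\sup\,\min\Big\{G\sqrt{mT},\ mG+\frac{mG^2}{C}\Big\},
\end{equation}
where $m=\min\{K,T\}$ in the second definition. For this $m$ we have $m\omega_f(m)\le\Gamma_f(K,T)$, with equality if $T\le K$. We often abbreviate $\Gamma_f(K,T)$ to $\Gamma$.

\paragraph{Connection to Online Convex Optimization.} The full-information problem is online convex optimization on the simplex with the losses $p\mapsto-f(u^\top p)$. Our main theorem therefore gives the regret of competing with the convex hull of $K$ vector-valued experts under any fixed continuous convex loss, when the weights must be chosen before the experts are seen. In Eq.~\eqref{eq:moduli}, the term $G\sqrt{mT}$ is a local form of the rate for linear losses, and $mG^2/C$ is a local form of the rate for exp-concave losses.

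\section{Stochastic Environments with Bandit Feedback}\label{sec:sto}

In this section $T\ge K$. The rate depends only on the gain, at the resolution given by $T/K$ samples per arm.

\subsection{Upper Bound: One Confidence Matrix for All Welfare Functions}

Algorithm~\ref{alg:ucb} maximizes the welfare of an optimistic matrix whose entries are the KL-UCB indices of \citet{garivier2011}.

\begin{algorithm}[h]
\caption{KL-UCB for social welfare maximization}\label{alg:ucb}
Set $\iota=\log(2KNT^2)$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $S_{t,i}$ be the number of earlier pulls of arm $i$, and let $\bar u_{t,i,n}$ be the average utility of agent $n$ in those pulls.
\item Set $\wh u_{t,i,n}=\max\{s\in[0,1]:S_{t,i}\,\kl(\bar u_{t,i,n},s)\le\iota\}$, or $\wh u_{t,i,n}=1$ if $S_{t,i}=0$.
\item Play $p_t\in\arg\max_{p\in\Delta_K}f(\wh u_t^\top p)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:stoupper}
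For every monotone $(A,\alpha)$-H\"older SWF $f$, Algorithm~\ref{alg:ucb} satisfies
\[
\Reg_\sto\le2+T\omega_f(T/K)\cdot\order\big(\alpha^{-1}\log(2AT)+\log(KNT)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:stoupper}. The slope of $f$, measured in units of $r_m$, is at most $2\omega_f(m)$. We integrate this bound from the true utilities $u^\top p_t$ toward the optimistic utilities $\wh u_t^\top p_t$. H\"older continuity is used only on a very short initial part of the segment.

The indices do not involve $f$. If the arms are pulled in round-robin order, the same proof bounds the total welfare gap of the recommendations $\arg\max_pf(\wh u_t^\top p)$ for all these $f$ at once, on one event of probability at least $1-1/T$. In this sense $\wh u_t$ is an omnipredictor, as \citet{zhang2024} suggest seeking.

\subsection{Lower Bound}

\begin{theorem}\label{thm:stolower}
For every SWF $f$, the minimax regret in stochastic bandits is at least
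\[
\frac{T\omega_f(T/K)}{24\sqrt{\log_2(2T/K)}}.
\]
\end{theorem}

The hard instance hides an arm of mean $z$ among arms of mean $z-\lambda v$. If the agents had independent noise, each would leak information about the hidden arm. We instead let all agents with comparable $d(z_n)$ share one random variable, so that only logarithmically many variables are observed. See Appendix~\ref{app:stolower}.

Some regularity is necessary in Theorem~\ref{thm:stoupper}. Take $K=2$ and $f(x)=\frac23\min\{x_1^{1/T},x_2\}+\frac13x_3$, for which $T\omega_f(T/2)=\order(\sqrt T)$. Let the arms have Bernoulli utilities with means $(\theta,1,0)$ and $(\theta,0,1)$. The cases $\theta=0$ and $\theta=T^{-2}$ produce histories within total variation $1/T$. The welfare gaps of any lottery in the two cases sum to at least $\frac13-o(1)$, so the minimax regret is $\Omega(T)$.

\section{Adversarial Environments}

\subsection{Impossibility Results with Bandit Feedback}\label{sec:advbandit}

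If $f$ is affine, the problem is an ordinary adversarial bandit in which the reward of an arm is $f$ applied to its row. The minimax regret is then of order $\sqrt{KT}$ for $T\ge K$ \citep{auer2002,audibert2010}. We show that no other SWF is learnable.

\begin{theorem}\label{thm:advbandit}
If an SWF $f$ is not affine, there is $c_f>0$ such that its minimax regret in adversarial bandits is at least $c_fT$ for all $K\ge2$ and $T\ge1$.
\end{theorem}

\begin{proof}
Since $f$ is continuous, concave and not affine, there are $x,y$ with $J=f(\frac{x+y}2)-\frac{f(x)+f(y)}2>0$. There are also $a,b$ with $f(a+s(b-a))<f(b)$ for all $s\in[0,1)$. Indeed, take a segment from $a$ to a point of larger value and let $b$ be the first maximizer on it.

Let arms $3,\dots,K$ copy arm $2$, and set $\delta=J/3$. We draw the first two rows i.i.d.\ over rounds. In both environments they equal $(b,a)$ with probability $\delta$. Otherwise they are uniform on $\{(x,x),(y,y)\}$ in the first environment and uniform on $\{(x,y),(y,x)\}$ in the second. Each row has the same law in the two environments, and hence so does the sequence $(p_t)$.

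Let $W_1(s)$ and $W_2(s)$ be the expected welfare of putting weight $s$ on arm $1$. Up to an additive constant, $W_1(s)=\delta f(a+s(b-a))$, whose only maximizer is $s=1$. However, $W_2(\frac12)-W_2(1)\ge(1-\delta)J-\delta>0$. So the continuous function $\sum_{e=1}^2(\max W_e-W_e(s))$ has a positive minimum $2c_f$ on $[0,1]$. The two expected regrets sum to at least $2c_fT$, and some realized sequence has regret at least $c_fT$.
\end{proof}

\subsection{Full-Information Feedback}\label{sec:full}

We now state the main result. It requires neither monotonicity nor H\"older continuity. Set $\ell=16\log(6KNT)$.

\begin{theorem}\label{thm:main}
For every SWF $f$ and all $K\ge2$ and $T\ge1$, the minimax regret $\mathfrak R_f(K,T)$ with adversarial utilities and full information satisfies
\[
\frac{\Gamma_f(K,T)}{480\log_2^2(2\min\{K,T\})}\ \le\ \mathfrak R_f(K,T)\ \le\ 2\ell^2\,\Gamma_f(K,T).
\]
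\end{theorem}

\subsubsection{Exponential Weights with an Entropic Prior}

Algorithm~\ref{alg:ew} maintains a density on the simplex and plays its mean. It uses the welfare functions themselves, since linearizing them would discard their curvature.

\begin{algorithm}[h]
\caption{Exponential weights with an entropic prior}\label{alg:ew}
Input: $B>0$. Set $\eta=K/(16\ell B)$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $\pi_t$ be the density on $\Delta_K$ proportional to $\exp\big(K\Ent(p)+\eta\sum_{s<t}f(u_s^\top p)\big)$.
\item Play $p_t=\E_{p\sim\pi_t}[p]$ and observe $u_t$.
\end{enumerate}
\emph{Self-tuning version:} start with $B=1$. Whenever the regret since the last start exceeds $3\ell^2B$, double $B$, discard the history and start again.
\end{algorithm}

\begin{theorem}\label{thm:ew}
Let $f$ be any SWF.
\begin{enumerate}
\item[(a)] If $B\ge\Gamma_f(K,T)$, the regret of Algorithm~\ref{alg:ew} on any sequence of at most $T$ rounds is at most $2\ell^2B$.
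\item[(b)] The self-tuning version has a randomized implementation that uses $\mathrm{poly}(K,N,T)$ arithmetic operations and evaluations of $f$, and satisfies $\Reg_\adv\le16\ell^2\max\{1,\Gamma_f(K,T)\}+2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Whatever the history, $\pi_t$ is at least as log-concave as the prior. It follows that for any next matrix $u_t$ and $p\sim\pi_t$, the vector $u_t^\top p$ differs from its mean by a $K$-admissible displacement, up to a logarithmic factor (Lemma~\ref{lem:conc}).

Suppose $K\le T$, and write the resulting change in welfare as $a-D$, where $a$ is linear in $p$ with mean zero and $D\ge0$. The definition of $\Gamma$ gives $a^2\lesssim\Gamma^2/(KT)+\Gamma D/K$ (Lemma~\ref{lem:slope}). Exponential weights pays about $\eta a^2-D$ in each round. With $\eta\approx K/\Gamma$ the terms in $D$ cancel, leaving about $\Gamma/T$. The prior costs $\otil(K/\eta)=\otil(\Gamma)$. Appendix~\ref{app:ew} gives the full proof, including the case $T<K$.
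\end{proof}

Part (a) with $B=\Gamma$ gives the upper bound in Theorem~\ref{thm:main}. The proof uses $f$ one round at a time. It therefore also applies when the adversary picks a new SWF $f_t$ in every round and reveals it after the decision, with $\max_t\Gamma_{f_t}$ in place of $\Gamma$.

\subsubsection{Lower Bound}

Fix an admissible pair $(z,v)$. Consider a game in which the learner earns $f(z)$ in each round, while a comparator chooses a sign $\sigma$ in hindsight and earns $f(z+\sigma\epsilon_tv)$, for fair random signs $\epsilon_t$. After $\nu$ rounds the comparator leads by roughly $G\sqrt\nu-C\nu$, and after one round by exactly $G$. Running $m$ such games, each for the best duration $1\le\nu\le T/m$, produces the expression in Eq.~\eqref{eq:moduli}.

The task is to embed nearly $m$ of these games in one simplex. The comparator's utilities must stay \emph{exactly} on the line through $z$ in direction $v$, because $f$ may fall steeply away from it. An agent with $z_n\approx1/m$ needs sparse utility vectors to move by $r_m(z_n)$, whereas an agent with $z_n\approx1/2$ needs dense ones. We give each dyadic scale its own group of arms and use block Hadamard matrices to make all scales respond to the same sign. The construction is in Appendix~\ref{app:lower}.

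\subsubsection{The Optimal Rate for Nash Social Welfare}

\begin{corollary}\label{cor:nsw}
For $f=\nsw$ and all $N\ge2$, the full-information minimax regret is
\[
\ttil\Big(\sqrt T+\min\{K,T\}^{1-\frac2N}T^{\frac1N}\Big),
\]
and the self-tuning version of Algorithm~\ref{alg:ew} attains it.
\end{corollary}

The two terms have different sources. NSW is flat when all utilities change in the same proportion, but its slope in that direction is harmless, and this gives $\sqrt T$. It is steep when one agent is poor, but then it is also curved. The hardest instance of this kind gives that agent a utility of about $T/\min\{K,T\}^2$.

Appendix~\ref{app:examples} proves the corollary and the rest of Table~\ref{tab:rates}. For $T\ge K$, the last row of the table with $c=1/K$ shows that the general $\order(\sqrt{KT\log T})$ bound of \citet{zhang2024} is nearly tight for the worst monotone SWF.

\section{Conclusion}

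With full information, the cost of learning a concave welfare function is determined by its gain and curvature on short segments, and one algorithm is nearly optimal for all such functions. With bandit feedback, only the gain matters for stochastic utilities (under monotonicity and H\"older continuity), while any curvature makes adversarial utilities unlearnable.

Three questions remain. Can the logarithmic gap in Theorem~\ref{thm:main} be closed? Can the same guarantee be obtained without log-concave sampling, whose running time is a large polynomial? What is the stochastic bandit rate without H\"older continuity?

\appendix

\section{Omitted Details in Section~\ref{sec:sto}}

The upper bounds in both appendices use two measures of displacement. For $x,y\in[0,1]^N$, let
\begin{equation}\label{eq:chi}
\chi(x,y)=\max_n\frac{(y_n-x_n)^2}{d(x_n)+|y_n-x_n|},\qquad
\rho(x,y)=1+\max_n\frac{|y_n-x_n|}{d(x_n)}.
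\end{equation}
Appendix~\ref{app:aux} relates them to the moduli. In the lower bounds, given $z\in[0,1]^N$, we write $d_n=d(z_n)$ and let $b_n\in\{0,1\}$ be an endpoint nearest to $z_n$, so that $|z_n-b_n|=d_n$.

\subsection{Proof of Theorem~\ref{thm:stoupper}}\label{app:stoupper}

The average $\bar X$ of $S$ i.i.d.\ variables in $[0,1]$ with mean $\mu$ satisfies $\Pr[S\,\kl(\bar X,\mu)>\iota]\le2e^{-\iota}$ \citep{hoeffding1963}. By a union bound over arms, agents and sample sizes, with probability at least $1-1/T$ we have $S_{t,i}\,\kl(\bar u_{t,i,n},u_{i,n})\le\iota$ for all $t,i,n$ with $S_{t,i}\ge1$. The failure of this event contributes at most $1$ to the regret. On the event, $\wh u_t\ge u$ entrywise. By monotonicity and the choice of $p_t$, the regret in round $t$ is then at most $f(y_t)-f(x_t)$, where $x_t=u^\top p_t$ and $y_t=\wh u_t^\top p_t$.

Let $h(a,b)^2=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$. The Hellinger distance $h$ is a metric, $h^2$ is jointly convex, and $h^2\le\kl$. Moreover,
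\[
\frac{(b-a)^2}{d(a)+|b-a|}\le4h(a,b)^2 .
\]
For $a\le\frac12$ this follows from $(\sqrt a+\sqrt b)^2\le4(a+|b-a|)$, and the other case is symmetric. On the good event, the triangle inequality gives $h(u_{i,n},\wh u_{t,i,n})^2\le4\iota/\max\{S_{t,i},1\}$. Joint convexity then gives
\[
\chi(x_t,y_t)\le16\iota Y_t,\qquad\text{where } Y_t=\sum_i\frac{p_{t,i}}{\max\{S_{t,i},1\}}.
\]
Unconditionally, $\E\sum_tY_t=\E\sum_t1/\max\{S_{t,i_t},1\}\le K(2+\log T)$. (Under round-robin pulls, the same bound on $\sum_tY_t$ holds for arbitrary $p_t$.)

Apply Eq.~\eqref{eq:far2} of Lemma~\ref{lem:far} with $m=T/K$ and $\theta=(2AT)^{-1/\alpha}$, and sum over $t$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Reg_\sto&\le1+2AT\theta^\alpha+4\omega_f(m)\Big(T\log\frac1\theta+2\,\E\sum_t\sqrt{16m\iota Y_t}\Big)\\
&\le2+T\omega_f(T/K)\Big(\frac4\alpha\log(2AT)+32\sqrt{\iota(2+\log T)}\Big).
\end{align*}
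This is the claimed bound.\qed

\subsection{Proof of Theorem~\ref{thm:stolower}}\label{app:stolower}

Let $m=T/K$, $L=\lfloor\log_2m\rfloor+1$ and $\lambda=1/(6\sqrt L)$. Fix an $m$-admissible pair $(z,v)$ with gain $G>0$.

For each scale $\gamma\in\{1,\frac12,\dots,2^{-(L-1)}\}$, set $\delta_\gamma=2\lambda/\sqrt{m\gamma}\le\frac13$. Let $W_\gamma\in\{-1,0,1\}$ be independent across scales. Under a law $P$, the values $\pm1$ each have probability $\gamma/2$. Under a law $Q$, they have probabilities $\gamma(1\pm\delta_\gamma)/2$. Bounding relative entropy by the chi-squared divergence at each scale gives
\[
\mathrm{KL}(Q\|P)\le\sum_\gamma\gamma\delta_\gamma^2=\frac1{9m}.
\]

Assign to agent $n$ the smallest scale $\gamma\ge2d_n$, and the utility
\[
b_n+\frac1\gamma\Big((z_n-b_n)|W_\gamma|-\frac{\lambda v_n}{\delta_\gamma}W_\gamma\Big).
\]
Since $\gamma\le\max\{4d_n,2/m\}$, admissibility gives $\lambda|v_n|/\delta_\gamma=|v_n|\sqrt{m\gamma}/2\le d_n$. So the term in parentheses is zero or has the sign of $z_n-b_n$, and its absolute value is at most $2d_n\le\gamma$. The utility therefore lies in $[0,1]$. The mean utility vector is $z$ under $P$ and $z-\lambda v$ under $Q$.

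In environment $0$, every arm uses $Q$. In environment $i\in[K]$, arm $i$ uses $P$ and the others use $Q$. Let $S_i$ be the total number of pulls of arm $i$. The chain rule and Pinsker's inequality give $\E_iS_i\le\E_0S_i+T\sqrt{\E_0S_i/(18m)}$. Averaging over $i$,
\[
\frac1K\sum_i\E_iS_i\le\frac TK+\frac T{\sqrt{18}}\le\frac{3T}4 .
\]
In environment $i$, concavity shows that the regret of round $t$ is at least
\[
f(z)-f\big(z-(1-p_{t,i})\lambda v\big)\ge(1-p_{t,i})\lambda G.
\]
Hence some environment has regret at least $\lambda GT/4$. Take the supremum over $(z,v)$.\qed

\section{Omitted Details in Section~\ref{sec:full}}

Throughout this appendix, $m=\min\{K,T\}$.

\subsection{Proof of Theorem~\ref{thm:ew}}\label{app:ew}

In the next two lemmas, $\pi$ is any density on $\Delta_K$ proportional to $\exp(K\Ent+U)$, where $U$ is continuous and concave. Its mean $\bar p$ lies in the relative interior of $\Delta_K$. We fix any $u\in[0,1]^{K\times N}$, draw $p\sim\pi$, and set
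\[
x=u^\top\bar p,\qquad y=u^\top p,\qquad Z=\max\{\rho(x,y),K\chi(x,y)\}\ge1 .
\]

\begin{lemma}\label{lem:conc}
The pair $(x,(y-x)/Z)$ is $K$-admissible, and $\E e^{Z/8}\le5N$.
\end{lemma}

\begin{proof}
If $d(x_n)=0$, then column $n$ of $u$ is constant and $y_n=x_n$, so we may ignore agent $n$. For the other agents, Eq.~\eqref{eq:chi} gives $|y_n-x_n|\le Zd(x_n)$ and $K(y_n-x_n)^2/d(x_n)\le K\chi\rho\le Z^2$. This proves admissibility.

Fix such an agent. Let $X=y_n$ if $x_n\le\frac12$, and $X=1-y_n$ otherwise. Then $X=\inner{c,p}$ for some $c\in[0,1]^K$, and its mean is $\mu=d(x_n)$. Let $\Lambda(s)=\log\E e^{sX}$. The density proportional to $e^{sX}\pi$ has the same form as $\pi$. Write $\E_s$ and $\Var_s$ for its mean and variance.

We apply Lemma~\ref{lem:known}(a) in the affine hull of $\Delta_K$. The Hessian of $-K\Ent$ is the quadratic form $w\mapsto K\sum_iw_i^2/p_i$, and $\inner{c,w}^2\le(\sum_ip_ic_i^2)(\sum_iw_i^2/p_i)$. Therefore
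\[
\Lambda''(s)=\Var_sX\le\frac1K\E_s\sum_ip_ic_i^2\le\frac{\E_sX}K=\frac{\Lambda'(s)}K .
\]
Since $\Lambda'$ is nondecreasing, for $|s|\le K/2$ we get $\Lambda'(s)\le e^{1/2}\mu\le2\mu$. Hence $\Lambda(s)\le s\mu+\mu s^2/K$ in this range. The Chernoff bound with $s=\pm\frac K2\min\{b/\mu,1\}$ gives, for $b>0$,
\[
\Pr[|X-\mu|\ge b]\le2\exp\Big(-\frac K4\min\Big\{\frac{b^2}\mu,b\Big\}\Big)\le2\exp\Big(-\frac{Kb^2}{4(\mu+b)}\Big).
\]
So $K(X-\mu)^2/(\mu+|X-\mu|)$ exceeds any $\tau\ge0$ with probability at most $2e^{-\tau/4}$.

By Lemma~\ref{lem:known}(b), $\E e^{X/(2\mu)}\le2$. For $\tau\ge2$, this gives
\[
\Pr\big[1+|X-\mu|/\mu>\tau\big]=\Pr[X>\tau\mu]\le2e^{-\tau/2}\le2e^{-\tau/4}.
\]
The final bound is trivial for $\tau<2$. A union bound yields $\Pr[Z>\tau]\le4Ne^{-\tau/4}$, and integration gives $\E e^{Z/8}\le1+4N$.
\end{proof}

\begin{lemma}\label{lem:step}
If $0<\eta\le K/(16\ell\Gamma)$, then $\log\E e^{\eta(f(y)-f(x))}\le K/T$.
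\end{lemma}

\begin{proof}
\emph{Case $K\le T$.} Let $g$ be a supergradient of $p\mapsto f(u^\top p)$ at $\bar p$. Write $f(y)-f(x)=a-D$, where $a=\inner{g,p-\bar p}$ has mean zero and $D\ge0$.

Let $\phi(s)=f(x+s(y-x)/Z)$. Since $\bar p$ is interior, $a/Z$ is a supergradient of $\phi$ at $0$. The function $\phi(0)+sa/Z-\phi(s)$ is convex, vanishes at $0$ and equals $D$ at $s=Z$. Its value at $s=1$ is therefore at most $D/Z$. Lemma~\ref{lem:slope}, applied to $(x,(y-x)/Z)$, gives
\[
|a|\le\frac{2Z\Gamma}K,\qquad a^2\le\frac{16Z^2\Gamma^2}{KT}+\frac{16Z\Gamma D}K .
\]
In particular, $\eta|a|\le Z/(8\ell)$.

On the event $\mathcal E=\{Z\le\ell\}$, we have $\eta|a|\le\frac18$ and $\eta^2a^2-\eta D\le K/(16T)$. Since $e^s\le(1+s)e^{s^2}$ for $s\ge-\frac12$,
\[
e^{\eta(a-D)}\le(1+\eta a)\,e^{K/(16T)}\qquad\text{on }\mathcal E .
\]
On $\mathcal E^c$, both $e^{\eta(a-D)}$ and $\eta|a|$ are at most $e^{Z/16}$. By Lemma~\ref{lem:conc},
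\[
\E[e^{Z/16};\mathcal E^c]\le5Ne^{-\ell/16}\le\frac1{KT}.
\]
As $\E a=0$, we have $\E[1+\eta a;\mathcal E]\le1+\E[\eta|a|;\mathcal E^c]\le1+1/(KT)$. Adding the two contributions and using $K\ge2$,
\[
\E e^{\eta(a-D)}\le e^{K/(16T)}\Big(1+\frac2{KT}\Big)\le e^{K/T}.
\]

\emph{Case $T<K$.} Now $\Gamma=T\omega_f(T)$, so $4\eta\omega_f(T)\le K/(4\ell T)$. We also have $1+\log\rho\le\log K+Z/K$ and $2\sqrt{T\chi}\le1+TZ/K$. Eq.~\eqref{eq:far1} of Lemma~\ref{lem:far} gives
\[
\eta(f(y)-f(x))\le\frac K{4\ell T}\Big(1+\log K+\frac{(1+T)Z}K\Big)\le\frac K{64T}+\frac Z{2\ell}.
\]
By Jensen's inequality, $\log\E e^{Z/(2\ell)}\le\frac4\ell\log(5N)\le\frac14\le\frac K{4T}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ew}(a)]
Write $F_t(p)=f(u_t^\top p)$. All sums below run over the rounds played, of which there are at most $T$. By telescoping and Lemma~\ref{lem:step},
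\begin{equation}\label{eq:telescope}
\log\E_{\pi_1}e^{\eta\sum_tF_t}=\sum_t\log\E_{\pi_t}e^{\eta F_t}\le\eta\sum_tF_t(p_t)+K .
\end{equation}

Fix a comparator $q$ and any $q'\in\Delta_K$, and let $q_s=q+s(q'-q)$. Put $z=u_t^\top q_{1/(2m)}$ and $v=u_t^\top q-z$. Both $z+v=u_t^\top q$ and $z-v=u_t^\top q_{1/m}$ lie in the cube, so $|v_n|\le d(z_n)$. Also $|v_n|\le1/m$. Hence $(z,v)$ is $m$-admissible, and $F_t(q)-F_t(q_{1/(2m)})\le\omega_f(m)$. By concavity,
\[
F_t(q)-F_t(q_{1/(2T)})\le\frac mT\,\omega_f(m)\le\frac\Gamma T .
\]
As $q'$ varies, $q_{1/(2T)}$ fills a fraction $(2T)^{-(K-1)}$ of the volume of $\Delta_K$. Since $0\le\Ent\le\log K$, this set has $\pi_1$-mass at least $(2KT)^{-K}$. So the left side of Eq.~\eqref{eq:telescope} is at least $\eta\sum_tF_t(q)-\eta\Gamma-K\log(2KT)$. Rearranging,
\[
\sum_t\big(F_t(q)-F_t(p_t)\big)\le\Gamma+\frac{K\log(2eKT)}\eta\le B+\ell^2B\le2\ell^2B .\qedhere
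\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ew}(b)]
In round $t$, play the average $\wh p_t$ of $S=\lceil4T^2\log(KT^2)\rceil$ independent samples from $\pi_t$. The average $\bar X$ of $S$ copies of a nonnegative variable $X$ satisfies $\Pr[\bar X\le\E X-b]\le\exp(-Sb^2/(2\E X^2))$. By Lemma~\ref{lem:known}(b), each coordinate of a sample has $\E X^2\le2(\E X)^2$. Thus, with probability at least $1-1/T$, we have $\wh p_t\ge(1-1/T)p_t$ coordinatewise for all $t$.

On this event, $\wh p_t=(1-1/T)p_t+q/T$ for some $q\in\Delta_K$, so $F_t(\wh p_t)\ge F_t(p_t)-1/T$. Sampling therefore adds at most $1$ to the regret. Using samples accurate to total variation $1/(ST^2)$ adds $1/T$ to the failure probability. Failures contribute at most $2$ to the expected regret.

Since $B\ge1$, the logarithm of $\pi_t$ varies by at most $K\log K+KT$. By Lemma~\ref{lem:known}(c), the samples can be drawn in polynomial time. The regret in the restart test can also be computed to within $1$ in polynomial time.

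On the success event, part (a) shows that a run with $B\ge\Gamma$ is never restarted, because $2\ell^2B+2\le3\ell^2B$. So the values of $B$ that are used sum to at most $4\max\{1,\Gamma\}$. One round raises the regret by at most $1$, so each run has regret at most $3\ell^2B+2\le4\ell^2B$. The total regret is at most the sum over runs, which proves the claim.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

Fix an $m$-admissible pair $(z,v)$ with gain $G>0$ and curvature $C$. Let $L\ge1$ be the largest integer such that $M=2^{L-1}$ satisfies $2ML\le K$ and $M\le T$. By maximality, $4M(L+1)>K$ or $2M>T$. Hence
\[
\frac m{8L}\le M\le m,\qquad L\le\log_2(2m).
\]
Let $v'=v/(2L)$. By concavity, the gain and curvature of $(z,v')$ satisfy $G'\ge G/(2L)$ and $C'\le C/(2L)$.

\paragraph{The matrices.} For each of the $L$ scales $k\in\{1,2,4,\dots,M\}$, let $H^k$ be the $M\times M$ block-diagonal matrix whose blocks are $k\times k$ Hadamard matrices with entries $\pm1$. Thus $(H^k)^\top H^k=kI$. Assign to agent $n$ the smallest scale $k_n\ge2Md_n$. Then $k_n\le\max\{1,4Md_n\}$, and admissibility gives
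\begin{equation}\label{eq:range}
L\sqrt{k_n}\,|v'_n|\le d_n .
\end{equation}
Label $2ML$ of the arms by triples $(k,a,s)$, where $k$ is a scale, $a\in[M]$ and $s\in\{\pm1\}$. For $j\in[M]$ and $\epsilon\in\{-1,0,1\}$, define a matrix $u^{j,\epsilon}$ as follows. If $k=k_n$, let
\[
u^{j,\epsilon}_{(k,a,s),n}=b_n+\frac Mk\Big((z_n-b_n)|H^k_{aj}|+s\epsilon L\sqrt k\,v'_nH^k_{aj}\Big).
\]
Every other entry of column $n$ equals $z_n$. By Eq.~\eqref{eq:range}, the term in parentheses is zero or has the sign of $z_n-b_n$, and its absolute value is at most $2d_n\le k/M$. So all entries lie in $[0,1]$.

\paragraph{The comparators.} We claim that for every $\sigma\in\{\pm1\}^M$ there is $q\in\Delta_K$ with
\begin{equation}\label{eq:shatter}
(u^{j,\epsilon})^\top q=z+\epsilon\sigma_jv'\qquad\text{for all }j\text{ and }\epsilon .
\end{equation}
Let $\theta^k=H^k\sigma/k$, so that $(H^k)^\top\theta^k=\sigma$. On each block, $\theta^k$ has Euclidean norm $1$, and hence $\ell_1$ norm at most $\sqrt k$. We can therefore choose nonnegative weights with
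\[
q_{(k,a,+1)}-q_{(k,a,-1)}=\frac{\sqrt k}{ML}\,\theta^k_a
\]
such that the arms of each block of scale $k$ have total weight exactly $k/(ML)$. To do so, take positive and negative parts, and split any remaining weight equally between the two signs. Each scale then has total weight $1/L$. Unlabelled arms get weight zero. For every $k$ and $j$,
\[
\sum_{a,s}q_{(k,a,s)}|H^k_{aj}|=\frac k{ML},\qquad
\sum_{a,s}s\,q_{(k,a,s)}H^k_{aj}=\frac{\sqrt k}{ML}\,\sigma_j .
\]
So coordinate $n$ of $(u^{j,\epsilon})^\top q$ equals $(1-\frac1L)z_n+\frac{b_n}L+\frac{z_n-b_n}L+\epsilon\sigma_jv'_n$, which proves Eq.~\eqref{eq:shatter}.

\paragraph{The environment.} Let $\nu=\max\{1,\lfloor\min\{T/M,G^2/C^2\}\rfloor\}$. Draw $j_1,\dots,j_T$ independently and uniformly from $[M]$. On each of the first $\nu$ occurrences of an index, let $\epsilon_t$ be an independent fair sign. On later occurrences, let $\epsilon_t=0$. Set $u_t=u^{j_t,\epsilon_t}$. This sequence does not depend on the learner.

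Given the past, $\E|H^k_{aj_t}|=k/M$. Given also $j_t$, the mean of $\epsilon_t$ is zero. So every row of $u_t$ has conditional mean $z$. By Jensen's inequality, the learner's expected total welfare is at most $Tf(z)$.

\paragraph{The regret.} Let $R_j=\sum_{t:j_t=j}\epsilon_t$, and let $\nu_j\le\nu$ be the number of nonzero terms in this sum. Choose $\sigma_j$ with $\sigma_jR_j=|R_j|$. For $e\in\{-1,0,1\}$, we have
\[
f(z+ev')-f(z)=e\,(G'+C'/2)-|e|\,C'/2.
\]
By Eq.~\eqref{eq:shatter}, the corresponding comparator earns
\[
Tf(z)+\sum_{j=1}^M\Big((G'+C'/2)|R_j|-\nu_jC'/2\Big).
\]
Given $\nu_j$, the $j$th summand has expectation at least $G'\sqrt{\nu_j}/5$. If $\nu_j\le1$, this holds because the summand equals $\nu_jG'$. If $\nu_j\ge2$, then $\nu_j\le\nu\le G^2/C^2$, so $\sqrt{\nu_j}\,C'\le G'$. Khintchine's inequality $\E|R_j|\ge\sqrt{\nu_j/2}$ then gives the lower bound $(\frac1{\sqrt2}-\frac12)G'\sqrt{\nu_j}$, which suffices.

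A binomial variable is at least the integer part of its mean with probability at least $\frac12$. Since $\nu\le\lfloor T/M\rfloor$, we get $\Pr[\nu_j=\nu]\ge\frac12$. So the expected regret is at least $MG'\sqrt\nu/10$. Finally,
\[
\sqrt\nu\ge\frac1{\sqrt2}\max\Big\{1,\min\Big\{\sqrt{\frac Tm},\frac GC\Big\}\Big\}\ge\frac13\min\Big\{\sqrt{\frac Tm},1+\frac GC\Big\}.
\]
Using $M\ge m/(8L)$ and $G'\ge G/(2L)$, some realized sequence has regret at least
\[
\frac1{480L^2}\min\Big\{G\sqrt{mT},\ mG+\frac{mG^2}C\Big\}.
\]
Take the supremum over $(z,v)$.\qed

\subsection{Proof of Corollary~\ref{cor:nsw} and Table~\ref{tab:rates}}\label{app:examples}

We compute $\Gamma$ for each function. If $f(s\one)=s$ for all $s$, the pair $z=\frac12\one$, $v=\frac1{2\sqrt m}\one$ has $C=0$ and shows that $\Gamma\ge\sqrt T/2$. This applies to all the named functions in the table.

\paragraph{NSW, upper bound.} Take an admissible pair with $G>0$. Then all $z_n$ are positive. Let $\Phi=f(z)$ and $\xi_n=v_n/z_n$, so that $\xi_n^2\le\min\{1,1/(mz_n)\}$. Let $\bar\xi$ and $V$ be the mean and variance of $\xi_n$ for a uniformly random agent.

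For numbers in $[0,2]$, the arithmetic mean exceeds the geometric mean by at least a quarter of the variance \citep{cartwright1978}. Applying this to $\one+\xi$ and $\one-\xi$ gives
\[
0<G\le\Phi\bar\xi\le\Phi,\qquad C\ge\Phi V/2 .
\]
Suppose $V<\bar\xi^2/8$. By Chebyshev's inequality, at least half of the agents have $\xi_n\ge\bar\xi/2$, and hence $z_n\le\min\{1,4/(m\bar\xi^2)\}$. Then $\Phi\le2/(\sqrt m\,\bar\xi)$, so $G\sqrt{mT}\le2\sqrt T$.

Suppose instead that $V\ge\bar\xi^2/8$. Then $mG+mG^2/C\le17m\Phi$. Every $z_n$ is at least $\Phi^N$, so $\bar\xi\le(m\Phi^N)^{-1/2}$ and $G\sqrt{mT}\le\Phi^{1-N/2}\sqrt T$. The smaller of these two bounds is at most
\[
17\,(m\Phi)^{1-2/N}\big(\Phi^{1-N/2}\sqrt T\big)^{2/N}=17\,m^{1-2/N}T^{1/N}.
\]

\paragraph{NSW, lower bound.} If $T>m^2$, then $m^{1-2/N}T^{1/N}\le\sqrt T$ and we are done. Otherwise, let $\zeta=T/(2m^2)\le\frac12$ and $\xi=\frac12\sqrt{m/T}\le\frac12$. Give $(z_n,v_n)=(\zeta,\zeta\xi)$ to a fraction $\beta$ of the agents, and $(1,0)$ to the rest. This pair is admissible, since $(\zeta\xi)^2=\zeta/(8m)$. Bounding the derivatives of $s^\beta$ on $[\frac12,\frac32]$ gives $G\ge\frac23\beta\xi\zeta^\beta$ and $C\le4\beta\xi^2\zeta^\beta$. Therefore $\Gamma\ge\beta\zeta^\beta m/9$.

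Let $\lambda=\log_2(2T)$. If $N\le\lambda$, take $\beta=1/N$. If $N>\lambda$, take $\beta=\lceil N/\lambda\rceil/N\in[1/\lambda,2/\lambda]$, and use $\zeta^\beta\ge(2T)^{-2/\lambda}=\frac14$ and $m\ge m^{1-2/N}T^{1/N}$. In both cases $\Gamma\ge m^{1-2/N}T^{1/N}/(36\lambda)$. Together with Theorems~\ref{thm:main} and~\ref{thm:ew}, this proves Corollary~\ref{cor:nsw}.

\paragraph{Power means.} Let $0<\kappa<1$, and let $\lesssim$ hide constants depending on $N$ and $\kappa$. Define $\Phi$ and $\xi_n$ as in the NSW upper bound, but compute $\bar\xi$ and $V$ with the weights $w_n=z_n^\kappa/\sum_jz_j^\kappa$. Then $f(z\pm v)/\Phi$ is the $w$-weighted power mean of $\one\pm\xi$, which is at most $1\pm\bar\xi$. So $0<G\le\Phi\bar\xi$. Put $P=f(z+v)/\Phi$. Since $1\le P\le1+\bar\xi$ and $s^\kappa$ is strongly concave on $[0,2]$,
\[
C/\Phi\ge1+\bar\xi-P\ge(1+\bar\xi)^\kappa-P^\kappa\ge\kappa(1-\kappa)V/8 .
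\]
Say $z_1$ is the largest coordinate, so $\Phi\le z_1$ and $w_1\ge1/N$. If $|\xi_1|\ge\bar\xi/2$, then $G\le2|v_1|\le2/\sqrt m$. Otherwise, some $n$ has $\bar\xi\le2Nw_n|\xi_n-\xi_1|$. For this $n$,
\[
V\ge w_1w_n(\xi_n-\xi_1)^2,\qquad \Phi w_n\le z_n^\kappa,\qquad |\xi_n-\xi_1|\le2\min\{1,(mz_n)^{-1/2}\}.
\]
Hence $G\sqrt{mT}\lesssim z_n^{\kappa-1/2}\sqrt T$ and $mG+mG^2/C\lesssim mz_n^\kappa$. For $\kappa\ge\frac12$, the first bound is at most $\sqrt T$. For $\kappa<\frac12$, the geometric mean of the two bounds with weights $2\kappa$ and $1-2\kappa$ is $m^{1-2\kappa}T^\kappa$.

For the lower bound when $\kappa<\frac12$ and $T\le m^2$, use the pair from the NSW lower bound with one agent at $\zeta$. The function $\phi(s)=((N-1+s^\kappa)/N)^{1/\kappa}$ has $\phi'(s)\gtrsim s^{\kappa-1}$ and $|\phi''(s)|\lesssim s^{\kappa-2}$. So $G\gtrsim\xi\zeta^\kappa$ and $C\lesssim\xi^2\zeta^\kappa$, which gives $\Gamma\gtrsim m\zeta^\kappa\gtrsim m^{1-2\kappa}T^\kappa$.

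\paragraph{The remaining rows.} The utilitarian, egalitarian and generalized Gini SWFs are minima of weighted averages. They are $1$-Lipschitz in $\|\cdot\|_\infty$, so $G\le1/\sqrt m$ and $\Gamma\le\sqrt T$.

For $f(x)=\min\{1,\min_nx_n/c\}$, a positive gain requires the smallest $z_n$ to be below $c$. Hence $G\le\min\{1,(cm)^{-1/2}\}$. The pair $z=\frac c2\one$, $v=r_m(\frac c2)\one$ has at least half this gain, and has $C=0$.

\paragraph{The stochastic column.} The computations above hold for real $1\le m\le T$. Setting $T=m$ in them gives $m\omega_f(m)$, and we then apply Theorems~\ref{thm:stoupper} and~\ref{thm:stolower}. Power means are $(1/\kappa,\kappa)$-H\"older, and the function in the last row is $(1/c,1)$-H\"older. For NSW, the factor $1/\alpha=N$ is logarithmic if $N\le\log T$. If $N>\log T$, the trivial bound $T\le eK^{1/N}T^{1-1/N}$ suffices.

\section{Auxiliary Lemmas}\label{app:aux}

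\begin{lemma}\label{lem:slope}
Let $(x,w)$ be $m$-admissible, let $\phi(s)=f(x+sw)$ for $s\in[-1,1]$, and let $a$ be a supergradient of $\phi$ at $0$. Then $|a|\le2\omega_f(m)$. If $m=\min\{K,T\}$ and $D=\phi(0)+a-\phi(1)$, then also
\[
|a|\le\frac{2\Gamma}m,\qquad a^2\le\frac{16\Gamma^2}{mT}+\frac{16\Gamma D}m .
\]
\end{lemma}

\begin{proof}
Since $d(x_n\pm w_n/2)\ge d(x_n)/2$, all four pairs $(x\pm w/2,\pm w/2)$ are $m$-admissible. If $a\ge0$, the pair $(x-w/2,w/2)$ has gain $\phi(0)-\phi(-\frac12)\ge a/2$. The case $a<0$ is symmetric. Thus $|a|\le2\omega_f(m)$, which is at most $2\Gamma/m$ when $m=\min\{K,T\}$.

If $D\ge|a|/4$, then $a^2\le4D|a|\le8\Gamma D/m$. Suppose $D<|a|/4$. Let $D'=\phi(0)+a/2-\phi(\frac12)\ge0$, and consider the pair $(x+w/2,\operatorname{sign}(a)\,w/2)$. Its curvature is $C=D-2D'\le D$. Its gain is $a/2-D+D'$ if $a>0$, and $|a|/2+D'$ if $a<0$. In both cases $G\ge|a|/4>0$. By the definition of $\Gamma$, either $G\sqrt{mT}\le\Gamma$ or $mG^2\le\Gamma C$. Hence $a^2/16\le G^2\le\Gamma^2/(mT)+\Gamma D/m$.
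\end{proof}

\begin{lemma}\label{lem:far}
Let $x,y\in[0,1]^N$, $m\ge1$ and $\theta\in(0,\frac12]$. With $\chi=\chi(x,y)$ and $\rho=\rho(x,y)$,
\begin{align}
f(y)-f(x)&\le4\omega_f(m)\big(1+\log\rho+2\sqrt{m\chi}\big),\label{eq:far1}\\
f(y)-f(x)&\le2\big(f(x+\theta(y-x))-f(x)\big)+4\omega_f(m)\big(\log(1/\theta)+2\sqrt{m\chi}\big).\label{eq:far2}
\end{align}
\end{lemma}

\begin{proof}
Let $w=y-x$ and $\phi(s)=f(x+sw)$. Fix $s\in(0,\frac12]$. Concavity of $d$ gives $d(x_n+sw_n)\ge d(x_n)/2$. Since $x$ and $x+2sw$ lie in the cube, $d(x_n+sw_n)\ge s|w_n|$. Averaging the two bounds gives $d(x_n+sw_n)\ge\frac s2(d(x_n)+|w_n|)$. These three inequalities show that $(x+sw,w/\psi(s))$ is $m$-admissible, where
\[
\psi(s)=\min\{2\rho,1/s\}+\sqrt{2m\chi/s}.
\]
By Lemma~\ref{lem:slope}, every supergradient of $\phi$ at $s$ is at most $2\omega_f(m)\psi(s)$. By concavity, $\phi(1)-\phi(0)\le2(\phi(\frac12)-\phi(0))$. The claims now follow from
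\[
\int_0^{1/2}\psi=1+\log\rho+2\sqrt{m\chi},\qquad\int_\theta^{1/2}\psi\le\log(1/\theta)+2\sqrt{m\chi}.\qedhere
\]
\end{proof}

\begin{lemma}[Known facts about log-concave distributions]\label{lem:known}\leavevmode
\begin{enumerate}
\item[(a)] \citep{brascamp1976,bobkov2000} Let $\pi\propto e^{-V-W}$ be a density on a bounded open convex set, where $V$ is twice continuously differentiable with $\nabla^2V\succ0$ and $W$ is convex. Then $\Var_\pi\inner{c,p}\le\E_\pi\inner{c,(\nabla^2V(p))^{-1}c}$ for every vector $c$.
\item[(b)] \citep{brascamp1976,karlin1961} A linear function $X$ of a log-concave random vector is log-concave. If $X\ge0$, then $\E X^k\le k!\,(\E X)^k$ for every integer $k\ge1$.
\item[(c)] \citep{lovasz2006} Let $U:\Delta_K\to[0,R]$ be concave and given by an evaluation oracle, and let $\varepsilon\in(0,1)$. The density proportional to $e^U$ can be sampled to total variation $\varepsilon$ in time $\mathrm{poly}(K,R,1/\varepsilon)$. By the ellipsoid method, $\max U$ can be computed to within $\varepsilon$ in such time as well.
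\end{enumerate}
\end{lemma}

Part (a) is usually stated with $W=0$. A smooth convex $W$ only increases the Hessian, and the general case follows by mollifying $W$ on an increasing sequence of convex subdomains.

\end{document}
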